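# One Triangle Inequality: A Short Proof of the Gradient Bias Comparison for Consistency Mid-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency models are trained against a stop-gradient target, so their gradient is biased relative to regression on the true flow map. The main theorem of Hu, Lai, Mitsufuji and Ermon (2026) bounds this bias at four initializations: Consistency Mid-Training (CMT), a diffusion model, general consistency distillation, and random weights. We derive all four bounds from one inequality. Each initialization fits a label at an input. Up to a time-step term, the bias is controlled by the error of the input, of the fit, and of the label, measured against one exact trajectory. The proof needs no solver round trip, no Lipschitz bound on the flow or the solver, and no boundedness of the data or the network output. For CMT with training loss below $\varepsilon$ and a solver of order $p\ge1$, it also improves the bound from $\mathcal O(\varepsilon+\Delta t^2+\Delta t^p)$ to $\mathcal O(\varepsilon+\Delta t^2)$.

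## 1 Introduction

Diffusion models generate samples by integrating a probability flow ODE (PF-ODE) over many steps (Y. Song et al., 2021). Consistency models (CM) learn to jump to its endpoint in one step (Y. Song et al., 2023). The endpoint is unknown during training, so the network's own prediction at a nearby time stands in for it. The quality of this target depends on the initial weights.

Hu et al. (2026) proposed CMT, which prepares these weights by regression on numerical PF-ODE trajectories. They support it with a comparison of gradient biases (their Theorem 5.1, stated formally as Theorem F.1). For CMT, their proof starts from a noised data point, runs the solver up to the prior, and runs it down again. It must then bound the error of this round trip, and also the change in the training loss when the prior is replaced by the solver's output. The other initializations receive separate decompositions.

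We treat all four at once. After the time step is removed, the quantity to be bounded involves only one marginal of the noising process. It can therefore be evaluated on an exact trajectory started from the prior. On that trajectory, one triangle inequality covers every scheme, and each case is a substitution.

## 2 Preliminaries and Related Work

### 2.1 Diffusion Models and Flow Maps

Let $x_0\sim p_{\rm data}$ and $z\sim\mathcal N(0,I)$ be independent in $\mathbb R^D$. Write $p_s$ for the law of $x_s=\alpha_sx_0+\sigma_sz$. The schedule is absolutely continuous on $[0,T]$, with $\alpha_0=1$, $\sigma_0=0$, and $\alpha_s,\sigma_s>0$ on $(0,T)$. Dots denote time derivatives. The posterior mean and the PF-ODE velocity are
$$\mu(x,s)=\mathbb E[x_0\mid x_s=x],\qquad v(x,s)=\mathbb E[\dot x_s\mid x_s=x].$$

As in Hu et al., the setting is that the PF-ODE has a flow map $\Psi_{s\to r}$ that transports these marginals. Thus, for $y_T\sim p_T$, the *exact trajectory* $y_s:=\Psi_{T\to s}(y_T)$ satisfies
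$$y_r\sim p_r,\qquad \Psi_{s\to r}(y_s)=y_r\qquad(0<s\le T,\ 0\le r\le T).\tag{1}$$
We write $\Phi_{s\to r}$ for the numerical solver that uses the teacher's drift.

### 2.2 Consistency Training and Gradient Bias

Let $t\sim{\rm Unif}[0,T]$ be independent of $(x_0,z,y_T)$. Fix $0<\Delta t\le1$ and put $t'=\max(t-\Delta t,0)$. The oracle and CM losses are
$$\ell_{\rm oracle}=\|f_\theta(x_t,t)-\Psi_{t\to0}(x_t)\|^2,\qquad \ell_{\rm CM}=\|f_\theta(x_t,t)-f_{\theta^-}(x_{t'},t')\|^2,$$
where $\theta^-$ equals $\theta$ but is not differentiated. The *gradient bias* is
$$\mathcal B(\theta)=\big\|\mathbb E[\nabla_\theta\ell_{\rm oracle}-\nabla_\theta\ell_{\rm CM}]\big\|^2.$$
The bound for diffusion initialization involves two more quantities:
$$\mathcal M=\mathbb E\|\Psi_{t\to0}(x_t)-\mu(x_t,t)\|^2,\qquad \Lambda=\mathbb E[\sigma_t^2/\alpha_t^2]\in(0,\infty].$$

### 2.3 Related Work

**Analysis of CMT.** The closest work is Hu et al. (2026), which contains the only earlier proof of the bias comparison that we know. Several of our ingredients occur there. Their proof opens with the same gradient identity, and their Theorem 3.1 rewrites the oracle loss along exact trajectories. Their Lemma F.4, proved for a later SGD analysis, bounds the initial oracle loss by comparisons close to our four cases, using a Lipschitz flow. Our contribution is to reduce such comparisons to one inequality with fewer hypotheses, and to obtain the bias theorem from it directly.

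**Error Bounds for Flow Map Models.** Combining a Lipschitz network with a solver error bound goes back to Y. Song et al. (2023, Theorem 1). G. Li et al. (2024) and Spagnoletti et al. (2026) bound sampling error, and Nath et al. (2026) study training dynamics. Z. Li et al. (2026, Lemma 1) bound a gradient discrepancy for Euler Mean Flows by a Jacobian norm times a regression error. Our Lemma A.2 combines the DDIM change of variables (J. Song et al., 2021) with the Jensen argument for transport costs of Liu et al. (2023, Section 3.2).

## 3 Initialization as Regression along an Exact Trajectory

An ideal initializer would fit the label $y_0$ at the input $y_t$. Each actual initializer fits some label $b$ at some input $a$:

| Scheme | Input $a$ | Label $b$ |
|---|---|---|
| CMT | $\Phi_{T\to t}(y_T)$ | $\Phi_{T\to0}(y_T)$ |
| Diffusion model (DM) | $y_t$ | $\mu(y_t,t)$ |
| General consistency distillation (gCD) with anchor time $u$ | $y_t$ | $f_\theta(\Phi_{t\to u}(y_t),u)$ |
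| Random weights | $y_t$ | $0$ |

For an $L$-Lipschitz network,
$$\|f_\theta(y_t,t)-y_0\|\le L\underbrace{\|a-y_t\|}_{\text{input error}}+\underbrace{\|f_\theta(a,t)-b\|}_{\text{fit error}}+\underbrace{\|b-y_0\|}_{\text{label error}}.\tag{2}$$
Lemma A.1 shows that the mean of the left side controls the bias. It remains to read off the three errors for each row.

## 4 Theoretical Analysis

**Theorem 4.1 (Informal Bias Comparison).** *Suppose that each trained initializer has loss below $\varepsilon$ and that the solver has order $p\ge1$. Then:*

1. ***CMT.*** $\mathcal B=\mathcal O(\varepsilon+\Delta t^2)$.
2. ***Diffusion Model.*** $\mathcal B=\mathcal O(\varepsilon+\Delta t^2+\min\{\mathcal M,\Lambda\})$.
3. ***General Consistency Distillation.*** $\mathcal B=\mathcal O(\varepsilon+\Delta t^2+\delta_u)$, *where $\delta_u$ is the oracle loss at time $u$.*
4. ***Random Initialization.*** $\mathcal B=\mathcal O(1)$.

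This contains all four parts of Theorem F.1 of Hu et al. Parts 3 and 4 are the same as theirs. Part 1 removes their term $\Delta t^p$, so the rate announced in their informal Theorem 5.1 holds for first-order solvers too. Part 2 implies their bound $\mathcal O(\varepsilon+\Delta t^2+\Lambda)+\mathcal M$. It also stays finite for the flow matching schedule $\alpha_t=1-t$, $\sigma_t=t$, where $\Lambda=\infty$. Like the original statements, these are upper bounds only.

The formal statement, with explicit constants, is Theorem A.1. Appendix A gives the complete proof.

## 5 Conclusion

The four gradient bias bounds are instances of inequality (2). CMT has a small bias because both its inputs and its labels lie within solver error of one exact trajectory. The extra terms for diffusion and distillation initialization are the errors of their labels.

## A Theoretical Analysis of the Four Initializations

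Throughout, $f=f_\theta$ is the network at the initialization under consideration.

### A.1 Initialization Schemes

The four schemes are those of Hu et al. (Section F.2).

**CMT.** With $y_T\sim p_{\rm prior}=p_T$, we have $\mathbb E\|f(\Phi_{T\to t}(y_T),t)-\Phi_{T\to0}(y_T)\|^2<\varepsilon$.

**Diffusion Model.** The network is a denoiser with $\mathbb E\|f(x_t,t)-x_0\|^2<\varepsilon$.

**General Consistency Distillation.** For a fixed $u\in[0,T]$,
$$\mathbb E\|f(x_t,t)-f(\Phi_{t\to u}(x_t),u)\|^2<\varepsilon,\qquad \delta_u:=\mathbb E\|f(x_u,u)-\Psi_{u\to0}(x_u)\|^2<\infty.$$

**Random Initialization.** $\mathbb E\|f(x_t,t)\|^2<R$ for a constant $R$.

### A.2 Prerequisites

**Assumption A.1 (Data).** $m:=\mathbb E\|x_0\|^2<\infty$.

**Assumption A.2 (Network).** $\|\nabla_\theta f\|_F\le G$, and $\|f(x,s)-f(y,r)\|\le L(\|x-y\|+|s-r|)$ for all $x,y,s,r$.

**Assumption A.3 (Solver).** There are $C$ and $p\ge1$ such that every solve $s\to r$ occurring in the initialization loss satisfies
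$$\mathbb E\|\Phi_{s\to r}(y_s)-y_r\|\le\eta:=C\Delta t^p.$$

**Relation to the Original Hypotheses.** These conditions are part of Assumptions F.1–F.3 of Hu et al., read as their proof uses them. That proof takes $p_{\rm prior}=p_T$ and a Lipschitz schedule in Case 1. It applies the solver bound to $t\to u$ for every $t$, including $t<u$, in Case 3. It applies the network bounds to random weights in Case 4. We do not use their remaining assumptions.

**Two Lemmas.** Put
$$K=L\Big(1+\frac1T\int_0^T\mathbb E\|\dot x_s\|\,ds\Big).$$
This is finite, since $\mathbb E\|\dot x_s\|\le|\dot\alpha_s|\sqrt m+|\dot\sigma_s|\sqrt D$.

**Lemma A.1.** *For any random vectors $a,b$ in $\mathbb R^D$,*
$$\sqrt{\mathcal B(\theta)}\le2G\Big(K\Delta t+L\,\mathbb E\|a-y_t\|+\mathbb E\|f(a,t)-b\|+\mathbb E\|b-y_0\|\Big).$$

*Proof.* The two losses differ only in their targets, so
$$\nabla_\theta\ell_{\rm oracle}-\nabla_\theta\ell_{\rm CM}=2\,\nabla_\theta f(x_t,t)^\top\big(f(x_{t'},t')-\Psi_{t\to0}(x_t)\big).$$
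A fixed $s$ lies in $[t',t]$ with probability at most $\Delta t/T$. Hence $\mathbb E\|x_t-x_{t'}\|\le\frac{\Delta t}T\int_0^T\mathbb E\|\dot x_s\|\,ds$, and Assumption A.2 gives
$$\sqrt{\mathcal B(\theta)}\le2G\big(K\Delta t+\mathbb E\|f(x_t,t)-\Psi_{t\to0}(x_t)\|\big).$$
By (1), the pairs $(t,x_t)$ and $(t,y_t)$ have the same law, and the last expectation equals $\mathbb E\|f(y_t,t)-y_0\|$. Now apply (2). ∎

The second lemma serves only to match the printed form of the diffusion bound, in which $\mathcal M$ has coefficient one. Lemma A.1 alone, like the original proof, gives a constant multiple of $\mathcal M$.

**Lemma A.2.** *If $\lambda_s:=\sigma_s/\alpha_s$ is nondecreasing, as it is for the standard schedules, then $\mathcal M\le4D\Lambda$. For any schedule, $\mathcal M=\mathcal O(\Lambda)$, with a constant depending on $m$ and the schedule.*

*Proof.* Let $e_s$ be the function $\mathbb E[z\mid x_s=\cdot\,]$ evaluated at $y_s$. By (1) and Jensen's inequality, $\mathbb E\|e_s\|^2\le D$. Condition the identities $x_0=x_s/\alpha_s-\lambda_sz$ and $\dot x_s=(\dot\alpha_s/\alpha_s)x_s+\alpha_s\dot\lambda_sz$ on $x_s$, and evaluate at $y_s$. This gives
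$$\mu(y_s,s)=\frac{y_s}{\alpha_s}-\lambda_se_s,\qquad\frac d{ds}\frac{y_s}{\alpha_s}=\dot\lambda_se_s.$$
Thus, for fixed $t\in(0,T)$,
$$\mu(y_t,t)-y_0=\int_0^t\dot\lambda_se_s\,ds-\lambda_te_t.$$
If $\dot\lambda\ge0$, Minkowski's inequality bounds the $L^2$ norm of the right side by $2\sqrt D\lambda_t$. Squaring and averaging over $t$ proves the first claim.

For any schedule, $y_0$ and $\mu(y_t,t)$ have second moments at most $m$. So $\mathcal M\le4m$, while $\Lambda>0$ depends only on the schedule. ∎

### A.3 Analysis of Gradient Bias

**Theorem A.1 (Bias Comparison).** *Under Assumptions A.1–A.3, the schemes of Section A.1 satisfy $\mathcal B(\theta)\le4G^2(K\Delta t+\rho)^2$, where*
$$\rho=\begin{cases}\sqrt\varepsilon+(L+1)\eta&\text{for CMT},\\ \sqrt\varepsilon+\sqrt{\mathcal M}&\text{for a diffusion model},\\ \sqrt\varepsilon+L\eta+\sqrt{\delta_u}&\text{for general consistency distillation},\\ \sqrt R+\sqrt m&\text{for random initialization}.\end{cases}$$
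*In particular, the four bounds of Theorem 4.1 hold, with constants depending only on $G,L,C,R,m,D$ and the schedule.*

*Proof.* We apply Lemma A.1 four times. We use $\mathbb E\|X\|\le(\mathbb E\|X\|^2)^{1/2}$ and the fact that $(t,x_t)$ and $(t,y_t)$ have the same law.

**Case 1. CMT:** Take $a=\Phi_{T\to t}(y_T)$ and $b=\Phi_{T\to0}(y_T)$. The mean fit error is at most $\sqrt\varepsilon$. The mean input and label errors are each at most $\eta$, by Assumption A.3.

In the remaining cases take $a=y_t$, so that the input error is zero.

**Case 2. Diffusion Model:** Take $b=\mu(y_t,t)$. Since $f(x_t,t)-\mu(x_t,t)=\mathbb E[f(x_t,t)-x_0\mid x_t,t]$, Jensen's inequality bounds the mean fit error by $\sqrt\varepsilon$. The mean label error is at most $\sqrt{\mathcal M}$, by the definition of $\mathcal M$.

**Case 3. General Consistency Distillation:** Take $b=f(\Phi_{t\to u}(y_t),u)$. The mean fit error is at most $\sqrt\varepsilon$, and
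$$\mathbb E\|b-y_0\|\le L\,\mathbb E\|\Phi_{t\to u}(y_t)-y_u\|+\mathbb E\|f(y_u,u)-y_0\|\le L\eta+\sqrt{\delta_u}.$$

**Case 4. Random Initialization:** Take $b=0$. The mean fit error is at most $\sqrt R$, and the mean label error is $\mathbb E\|y_0\|\le\sqrt m$.

The orders in Theorem 4.1 follow from $\eta^2\le C^2\Delta t^2$ and, in Case 2, from Lemma A.2. ∎

**Remark: CMT on a Time Grid.** The formal theorem of Hu et al. uses the continuous-time CMT loss above. Their informal theorem uses the loss averaged over a grid $0=t_0<\dots<t_N=T$. Lemma A.1 covers this version too.

Let the spacings be at most $\Delta t$, and let $\tau$ be the first grid point at or above $t$. Take $a=\Phi_{T\to\tau}(y_T)$ and $b=\Phi_{T\to0}(y_T)$. Each value of $\tau$ has probability at most $\Delta t/T$. So the mean fit error is at most $\sqrt{\kappa\varepsilon}+L\Delta t$, where $\kappa=(N+1)\Delta t/T$ is at most $2$ on a uniform grid. Jensen's inequality gives $\mathbb E\|\dot y_s\|\le\mathbb E\|\dot x_s\|$, so as in Lemma A.1,
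$$\mathbb E\|a-y_t\|\le\eta+\frac{\Delta t}T\int_0^T\mathbb E\|\dot x_s\|\,ds.$$
The CMT bound therefore holds with $\kappa\varepsilon$ in place of $\varepsilon$ and $2K$ in place of $K$.
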